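# SPECTRAL UNCOUPLING BY FINITE INFLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation operator $\Gamma_r$ of the Markov Cluster process takes the entrywise $r$th power of a stochastic matrix and renormalizes its columns. Let $M$ be stochastic of dimension $n$ and diagonally similar to a positive semi-definite matrix (*dpsd*), and let its associated acyclic graph have $k$ endclasses. Van Dongen's uncoupling theorem gives the spectrum $\{0^{n-k},1^k\}$ for the limit $\Gamma_\infty M$, subject to a provision on ties that is supplied here. This paper extends the theorem to finite $r$. Suppose that each column of $\Gamma_rM$ outside the endclasses sends mass at least $1-\beta>1/2$ forward along the acyclic graph. The supremum of the $(k+1)$st largest eigenvalue of $\Gamma_rM$, over all such matrices of all dimensions, is determined for every $r>0$. For integer $r$ it equals $\inf_{\eta>0}(\beta\eta+\eta/(e^\eta-1))$, which is asymptotic to $\beta\ln(1/\beta)$ as $\beta\to0$. For every other $r$ it equals $2\sqrt{\beta(1-\beta)}$. If the column maxima of $M$ are unique and $r$ is an integer, then the ordered eigenvalues of $\Gamma_rM$ and $\Gamma_\infty M$ differ by at most $\|\Gamma_rM-\Gamma_\infty M\|_1$, and the constant $1$ is optimal. For all $r\ge1$, with no assumption on $\beta$, at most $k$ eigenvalues exceed $1-1/(17n^2)$. A by-product is the optimal Cheeger inequality for irreducible *dpsd* chains, in which the classical constant $1/2$ becomes $3/4$.

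**Key words.** stochastic uncoupling, Markov clustering, Hadamard power, positive semi-definite matrices, Cheeger inequality

**AMS subject classifications.** 15A42, 15B51, 05C50, 60J10

## 1. Introduction

The Markov Cluster process (*MCL* process) of van Dongen [4, 5] clusters a graph by applying two operators in turn to its matrix of random walks. Expansion is an ordinary matrix power. Inflation is defined for $r>0$ by
$$(\Gamma_rM)_{pq}=M_{pq}^{\,r}\Big/\sum_iM_{iq}^{\,r},\qquad\text{and}\qquad \Gamma_\infty M=\lim_{r\to\infty}\Gamma_rM .$$
If the graph is undirected and expansion is squaring, then every matrix that gets inflated is diagonally similar to a positive semi-definite matrix, or *dpsd*. Such a matrix $M$ carries a directed acyclic graph, whose arcs lead from an index to its *successors* [5, Theorem 5.4]. The main theorem of [5], Theorem 5.5 there, states that $\Gamma_\infty M$ has spectrum $\{0^{n-k},1^k\}$, where $k$ is the number of endclasses of this graph. Certain ties have to be excluded for this to hold; see Proposition 2.3.

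The process itself uses finite $r$, and quantitative results for that case are asked for in [5, section 4]. The estimate given in [5] bounds the sum of the $k$ largest eigenvalues by diagonal entries. Combined with the trace, it controls the other eigenvalues only up to a factor of order $n$. General perturbation theory is of little help, because $\Gamma_\infty M$ may have large Jordan blocks at zero.

Here the $n-k$ eigenvalues that inflation should suppress are bounded for finite $r$, in three ways.

(a) Let $\beta<1/2$ bound the mass that a column of $\Gamma_rM$ outside the endclasses gives to indices other than its successors. Then $\lambda_{k+1}(\Gamma_rM)\le F_r(\beta)$, where
$$F_r(\beta)=\begin{cases}\displaystyle\Psi(\beta):=\inf_{\eta>0}\Big(\beta\eta+\frac{\eta}{e^\eta-1}\Big),& r\in\mathbb N,\\[2ex] 2\sqrt{\beta(1-\beta)},& r\notin\mathbb N.\end{cases}\tag{1.1}$$
The bound involves neither $n$ nor the depth of the graph, and it is best possible for every $r>0$ and every $\beta\in(0,1/2)$. Since $\Psi(\beta)\sim\beta\ln(1/\beta)$ as $\beta\to0$, integer and noninteger inflation differ in order of magnitude in the worst case.

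(b) If $r\ge1$ and the column maxima of $M$ are unique, then the eigenvalues approach their limits linearly in $\|\Gamma_rM-\Gamma_\infty M\|_1$, despite the Jordan blocks. The constant is $1$ for integer $r$, which is optimal, and at most $3/2$ otherwise.

(c) If $r\ge1$, then $\lambda_{k+1}(\Gamma_rM)\le1-1/(17n^2)$ without further assumptions. The order $n^{-2}$ is optimal for each fixed $r$.

The second line of (1.1) is the classical Cheeger bound [3, 10, 13, 15], and the contribution there is that no noninteger $r$ admits a better one. The first line rests on a new Cheeger inequality for positive semi-definite matrices. For constant column sums its order of magnitude follows from a lemma of Bilu and Linial [2, Lemma 3.3], but the exact function requires a different argument.

Section 2 fixes notation and determines the spectrum of $\Gamma_\infty M$ in the presence of ties. Section 3 gives three examples. Section 4 contains inequalities for Hadamard powers, which are applied in section 5 to prove the main theorem. Extremal matrices are constructed in section 6. Open questions and related work are discussed in section 7.

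## 2. Preliminaries

Stochastic means column stochastic, and $\mathbb N=\{1,2,\dots\}$. The entrywise power of $W$ is $W^{\circ r}$, a principal submatrix is written $A[T|T]$, and $\|\cdot\|_1$ is the largest absolute column sum. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

A *weight matrix* is a symmetric, nonnegative, positive semi-definite matrix with positive diagonal. If $M$ is stochastic and $\mathrm{Diag}(x)^{-1}M\,\mathrm{Diag}(x)$ is symmetric positive semi-definite for a positive vector $x$, then $W=M\,\mathrm{Diag}(x)^2$ is a weight matrix and $\Gamma_rM=\Gamma_rW$. Conversely, $\Gamma_1W$ is stochastic *dpsd* for every weight matrix $W$. The following notation is used throughout:
$$W_{pq}=\langle v_p,v_q\rangle,\qquad B=W^{\circ r},\qquad d_q=\sum_pB_{pq},\qquad \|f\|_d^2=\sum_qd_qf_q^2 .$$

Thus $\Gamma_rM=B\,\mathrm{Diag}(d)^{-1}$. Its eigenvalues are real and are given by the Courant–Fischer theorem for the quotient $f^TBf/\|f\|_d^2$. For a nonempty index set $T$, let $\rho(T)$ be the spectral radius of $(\Gamma_rM)[T|T]$. It is the maximum of the quotient over vectors supported on $T$, and it is attained at a nonnegative vector. Put
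$$\mathcal E(f)=\|f\|_d^2-f^TBf=\sum_{p<q}B_{pq}(f_p-f_q)^2 .$$
Every symmetric nonnegative matrix $C$ satisfies
$$f^TCf\le\sum_qf_q^2\sum_pC_{pq},\tag{2.1}$$
since $2f_pf_q\le f_p^2+f_q^2$.

For $r\in\mathbb N$ the matrix $B$ is positive semi-definite by the Schur product theorem [8]. By a theorem of FitzGerald and Horn [6], the $r$th entrywise power of a nonnegative positive semi-definite matrix of dimension $m$ is positive semi-definite for all real $r\ge m-2$. In particular, for $r\ge1$ all principal $3\times3$ submatrices of $B$ are positive semi-definite.

**DEFINITION 2.1.** *Let $M$ be stochastic dpsd. As in [5], write $q\looparrowright p$ if $M_{pq}\ge M_{qq}$. Call $p$ and $q$* twins *if $q\looparrowright p$ and $p\looparrowright q$; this includes $p=q$. Call $p$ a* successor *of $q$ if $q\looparrowright p$ and they are not twins. An index with a successor is* transient. *A transient index $q$ is* tied *if $M_{qq}$ is maximal in column $q$.*

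The next lemma is a geometric form of [5, Theorem 5.4].

**LEMMA 2.2.** *The indices $p$ and $q$ are twins if and only if $v_p=v_q$. If $p$ is a successor of $q$, then $W_{pp}>W_{qq}$.*

*Proof.* If $q\looparrowright p$, then $|v_p-v_q|^2=W_{pp}+W_{qq}-2W_{pq}\le W_{pp}-W_{qq}$. Both statements follow. ∎

The successor relation is therefore an acyclic relation on the twin classes. An *endclass* is a twin class without successors, and $k$ denotes the number of endclasses. Every transient column attains its maximum at a successor, so the endclasses are exactly the closed communicating classes of $\Gamma_\infty M$. In [5] all indices with equal columns are identified. The twin relation is finer, but $k$ is the multiplicity of the eigenvalue $1$ of $\Gamma_\infty M$ here as there.

**PROPOSITION 2.3.** *Let $M$ be stochastic dpsd. Each endclass contributes an eigenvalue $1$ to $\Gamma_\infty M$. Each twin class $C$ of tied indices contributes an eigenvalue $|C|/t\in(0,1)$, where $t$ is the number of maximal entries in any of its columns. All other eigenvalues are zero. Hence the spectrum is $\{0^{n-k},1^k\}$ if and only if no index is tied.*

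*Proof.* Column $q$ of $\Gamma_\infty M$ is uniform on the maximal positions of column $q$ of $M$, and these are twins or successors of $q$. Ordering the twin classes by $W_{qq}$ makes $\Gamma_\infty M$ block triangular. The diagonal block of the class $C$ of $q$ vanishes unless $M_{qq}$ is maximal. In that case all its entries equal $1/t$, where $t$ counts the twins and the successors of $q$. ∎

Three quantities measure how far inflation has progressed.

**DEFINITION 2.4.** *The* mass *that $q$ gives to a set $U$ is $\sum_{p\in U}(\Gamma_rM)_{pq}$. Let $\alpha_r,\beta_r,\gamma_r$ be the least nonnegative numbers with the following properties.*

(i) *Every index in an endclass gives mass at least $1-\alpha_r$ to its own class.*

(ii) *Every transient index gives mass at least $1-\beta_r$ to the set of its successors.*

(iii) *Every transient index gives mass at least $1-\gamma_r$ to a single twin class of successors.*

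Let $\kappa<1$ bound the ratio of each nonmaximal entry of $M$ to the maximum of its column. Then $\alpha_r\le n\kappa^r$. If no index is tied, then $\beta_r\le n\kappa^r$. If the column maxima are unique, then also $\gamma_r\le n\kappa^r$.

## 3. Examples

*Example I.* The provision on ties, which is missing from [5, Theorem 5.5], is already needed in dimension two:
$$W=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad M=\begin{pmatrix}1/2&1/3\\1/2&2/3\end{pmatrix},\qquad \Gamma_\infty M=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}.$$
Here $W$ is positive definite and $\Gamma_\infty M$ has the eigenvalue $1/2$.

*Example II.* Fix $r>0$ and let $a\to\infty$. The vectors $(1,0)$, $(a,1)$, $(0,a^3)$ have Gram matrix
$$W=\begin{pmatrix}1&a&0\\a&a^2+1&a^3\\0&a^3&a^6\end{pmatrix}.$$
The column maxima are unique, $k=1$, and $\|\Gamma_rW-\Gamma_\infty W\|_1=2\gamma_r\sim2a^{-r}$. The trace and determinant of $\Gamma_rW$ give $\lambda_2+\lambda_3\sim2a^{-r}$ and $\lambda_2\lambda_3=o(a^{-2r})$. Hence $\lambda_2\sim2\gamma_r$.

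Now replace the first two diagonal entries by zero, which destroys semi-definiteness. The distance to the limit drops to about $2a^{-2r}$, while $\lambda_2\sim a^{-r}$. Diagonal symmetry alone therefore cannot give a linear bound.

*Example III.* Take $m$ copies of $(1,0,0)$, one each of $(2,2,0)$ and $(0,5,5)$, and $m$ copies of $(0,0,11)$. Then $n=2m+2$, no index is tied, and $k=1$. The first $m+1$ indices are joined to the last $m+1$ by a single edge, of weight $10^r$ in $B$. On each half the sum of the $d_q$ is at least $m^2$. Vectors that are constant on both halves give
$$\lambda_2(\Gamma_rW)\ge1-2\cdot10^r/m^2 .$$

## 4. Inequalities for Hadamard powers of weight matrices

For an index set $U$, write $B(U)=\sum_{p,q\in U}B_{pq}$ and $d(U)=\sum_{q\in U}d_q$. The proof of the next lemma starts with the usual level set argument. The new step is to replace a hyperbolic cosine by a periodic minorant with positive Fourier coefficients.

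**LEMMA 4.1.** *Let $W$ be a weight matrix, $r>0$, and $0<\beta\le1/2$. If $T$ is a nonempty index set with $B(U)\le2\beta\,d(U)$ for all $U\subseteq T$, then $\rho(T)\le F_r(\beta)$.*

*Proof.* Let $f\ge0$ be supported on $T$, with $\|f\|_d=1$. With $U_\tau=\{q:f_q^2>\tau\}$,
$$\mu:=\sum_{p,q}B_{pq}\min(f_p,f_q)^2=\int_0^\infty B(U_\tau)\,d\tau\le2\beta\int_0^\infty d(U_\tau)\,d\tau=2\beta .$$
The corresponding sum with the maximum equals $2-\mu$. Fix $s>0$ and put $u_q=\ln f_q$ on the support of $f$. For $p,q$ in the support,
$$f_pf_q\cosh(|u_p-u_q|-s)=\tfrac12\big(e^{s}\min(f_p,f_q)^2+e^{-s}\max(f_p,f_q)^2\big).$$
Summation over the support gives
$$\sum_{p,q}B_{pq}f_pf_q\cosh(|u_p-u_q|-s)\le e^{-s}+\mu\sinh s\le e^{-s}+2\beta\sinh s.\tag{4.1}$$
Since $\cosh\ge1$, it follows that $f^TBf\le(1-\beta)e^{-s}+\beta e^s$. The infimum over $s>0$ is $2\sqrt{\beta(1-\beta)}$.

Now let $r\in\mathbb N$, so that $B$ is positive semi-definite. Let $K$ be the function of period $2s$ that equals $\cosh(u-s)$ on $[0,2s]$. It is even and its maximum is $\cosh s$. Hence $K(u)\le\cosh(|u|-s)$ for all real $u$. Its Fourier series is
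$$K(u)=\frac{\sinh s}{s}\sum_{j\in\mathbb Z}\frac{e^{\mathrm i\pi ju/s}}{1+(\pi j/s)^2}.$$
For each $j$ the sum $\sum_{p,q}B_{pq}f_pf_qe^{\mathrm i\pi j(u_p-u_q)/s}$ is nonnegative, because $B$ is positive semi-definite. Keeping only the term $j=0$ shows that the left side of (4.1) is at least $s^{-1}\sinh s\cdot f^TBf$. Consequently
$$f^TBf\le2\beta s+\frac{2s}{e^{2s}-1}.$$
Put $\eta=2s$ and take the infimum. ∎

The *conductance* of an irreducible matrix $M=\Gamma_1W$ is the minimum of $1-W(U)/d(U)$ over the nonempty sets $U$ with $d(U)\le\frac12\sum_qd_q$. Here $d$ is taken at $r=1$.

**COROLLARY 4.2.** *An irreducible stochastic dpsd matrix $M$ of dimension at least two and conductance $h$ satisfies*
$$\lambda_2(M)\le\Psi\Big(\frac{1-h}2\Big)=\inf_{s>0}s(\coth s-h)\le1-\tfrac34h^2 .$$

*Proof.* Let $g\ne0$ satisfy $Wg=\lambda_2\mathrm{Diag}(d)g$ and $\sum_qd_qg_q=0$. Choose the sign of $g$ so that $T=\{q:g_q>0\}$ has $d(T)\le\frac12\sum_qd_q$. The positive part $f$ of $g$ satisfies $f^TWf\ge f^TWg=\lambda_2\|f\|_d^2$, so $\lambda_2\le\rho(T)$. Lemma 4.1 applies with $2\beta=1-h$. For the last inequality use $s\coth s\le1+s^2/3$ at $s=3h/2$. ∎

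For noninteger $r$ the matrix $B$ need not be positive semi-definite. One case of the Cauchy–Schwarz inequality nevertheless survives.

**LEMMA 4.3.** *Let $W$ be a weight matrix and let $r\ge1$ be real. Then $(Bx)_p^2\le B_{pp}\,x^TBx$ for every nonnegative vector $x$ and every index $p$.*

*Proof.* Assume $(Bx)_p>0$, and let $i,j$ range over the indices with $x_iW_{pi}>0$. The numbers $\mu_i=x_iW_{pi}^{\,r}/(Bx)_p$ sum to one. The vector $y=\sum_i\mu_iv_i/W_{pi}$ has $\langle y,v_p\rangle=1$, so $|y|^2\ge1/W_{pp}$. By Jensen's inequality,
$$\frac{x^TBx}{(Bx)_p^2}\ge\sum_{i,j}\mu_i\mu_j\Big(\frac{W_{ij}}{W_{pi}W_{pj}}\Big)^r\ge|y|^{2r}\ge\frac1{B_{pp}}.\qquad∎$$

For $0\le\gamma\le3/4$ define
$$\Phi(\gamma)=4\sqrt{1-\gamma}\,\big(1-\sqrt{1-\gamma}\big).$$
This function increases from $0$ to $1$ and satisfies $\Phi(\gamma)\le2\gamma$.

**LEMMA 4.4.** *Let $W$ be a weight matrix, $r\ge1$, and $T$ a nonempty index set. Suppose that each $q\in T$ has a* parent *$q^+\ne q$ with $B_{q^+q}\ge(1-\gamma)d_q$, and that the arcs $q\to q^+$ form no cycle.*

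(a) *If $r\in\mathbb N$ and $\gamma\le3/4$, then $\rho(T)\le\Phi(\gamma)$.*

(b) *For all real $r\ge1$, $\rho(T)\le3\gamma$.*

(c) *If also $B_{qq}\ge(1-\alpha)d_q$ for all $q\notin T$, then every eigenvalue of $\Gamma_rW$ is at least $-2\max(\alpha,\gamma)$.*

*Proof.* Note that $\gamma>0$, since the diagonal is positive. For $f\ge0$ write $f^TBf=P+G$, where
$$P=2\sum_{q\in T}B_{q^+q}f_qf_{q^+}$$
is the contribution of the forest edges. For $q\in T$ let $\phi_q\ge1-\gamma$ be the mass that $q$ gives to its parent, and $\chi_q$ the mass that it gives to its children. If $f$ is supported on $T$, then (2.1) yields
$$G\le\sum_{q\in T}(1-\phi_q-\chi_q)d_qf_q^2\le\gamma\|f\|_d^2.\tag{4.2}$$

(a) Let $f\ge0$ be supported on $T$. Choose signs $\sigma_q=\pm1$ with $\sigma_{q^+}=-\sigma_q$. The positive semi-definite form $B$, evaluated at the vector $(\sigma_qf_q)$, is at most $G-P$. Hence $P\le G$, and for $0<t\le1$,
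$$P+G\le\frac2{1+t}(tP+G).$$
From $2tf_qf_{q^+}\le t^2f_q^2+f_{q^+}^2$ one obtains $tP\le\sum_{q\in T}(t^2\phi_q+\chi_q)d_qf_q^2$. Adding the first inequality of (4.2) cancels the terms $\chi_q$, so that
$$f^TBf\le\frac2{1+t}\big(1-(1-t^2)(1-\gamma)\big)\|f\|_d^2 .$$
The value $t=(1-\gamma)^{-1/2}-1$ lies in $(0,1]$ and turns the coefficient into $\Phi(\gamma)$.

(b) For any $f\ge0$ let $f^{(p)}$ be the restriction of $f$ to the children of $p$, and put
$$\Delta=\sum_pB_{pp}f_p^2,\qquad H=\sum_p(f^{(p)})^TBf^{(p)} .$$
The sum $H$ involves only indices of $T$ and no forest edge, so $H\le\gamma\|f\|_d^2$ by (2.1). Lemma 4.3 gives
$$P=2\sum_pf_p\,(Bf^{(p)})_p\le\Delta+H.\tag{4.3}$$
If $f$ is supported on $T$, then $\Delta\le G$ and (4.2) give $f^TBf\le2G+H\le3\gamma\|f\|_d^2$.

(c) Let $x$ be any real vector and put $f_q=|x_q|$. The part $G-\Delta$ involves neither the diagonal nor the forest, so it is at most $\max(\alpha,\gamma)\|f\|_d^2$ by (2.1). With (4.3),
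$$x^TBx\ge\Delta-P-(G-\Delta)\ge-H-(G-\Delta)\ge-2\max(\alpha,\gamma)\|x\|_d^2 .\qquad∎$$

## 5. The spectrum of an inflated *dpsd* matrix

In this section $M$ is stochastic *dpsd* and $T$ is its set of transient indices. One more lemma is needed. It rests on a dichotomy for chains of successors: either the diagonal entries grow quickly along the chain, or many of its members are strongly connected to one another.

Let $R(p,q)$ be the effective resistance in the network with conductances $B_{pq}$, that is, the least constant with $(f_p-f_q)^2\le R(p,q)\,\mathcal E(f)$ for all $f$. Two standard facts are used [11, Chapters 9 and 10]. First, $R$ satisfies the triangle inequality. Second, if $p,q$ lie in a set of $m$ indices that are pairwise joined by conductances at least $c$, then $R(p,q)\le2/(mc)$.

**LEMMA 5.1.** *Let $r\ge1$ and $q\in T$, and put $m_q=\max_pB_{pq}$. There is an index $e\notin T$ with $R(q,e)\le17/m_q$.*

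*Proof.* Define $\theta(p,p')\in[0,\pi/2]$ by $\cos\theta(p,p')=B_{pp'}/\sqrt{B_{pp}B_{p'p'}}$. The principal $3\times3$ submatrices of $B$ are Gram matrices, so $\theta$ satisfies the triangle inequality.

Let $x_0$ be a successor of $q$ with $B_{x_0q}=m_q$. Follow successors $x_0,x_1,\dots,x_D=e$ until an endclass is reached. Put $b_i=B_{x_ix_i}$ and $\theta_i=\theta(x_i,x_{i+1})$. The $b_i$ increase, and $b_0\ge m_q^2/B_{qq}\ge m_q$. Moreover $B_{x_ix_{i+1}}\ge b_i$, whence
$$b_i/b_{i+1}\le\cos^2\theta_i\le e^{-\theta_i^2}.\tag{5.1}$$

Given $i$, let $j>i$ be the least index with $\theta_i+\dots+\theta_{j-1}\ge\pi/6$. If there is none, then $B_{x_ix_D}\ge b_i/2$ and $R(x_i,x_D)\le2/b_i$. If there is one, then
$$R(x_i,x_j)\le16\,(1/b_i-1/b_j),\tag{5.2}$$
as the following two cases show.

Suppose $\theta_{j-1}>\pi/6$. Then $R(x_i,x_{j-1})\le2/b_i$ and $R(x_{j-1},x_j)\le1/b_i$, while $b_i/b_j\le3/4$ by (5.1). This gives (5.2).

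Suppose $\theta_{j-1}\le\pi/6$, and put $l=j-i$. The indices $x_i,\dots,x_j$ are pairwise within angle $\pi/3$, so they are pairwise joined by conductances at least $b_i/2$. Thus $R(x_i,x_j)\le4/((l+1)b_i)$. By (5.1) and the Cauchy–Schwarz inequality,
$$b_i/b_j\le e^{-\pi^2/(36l)}\le e^{-1/(4l)}\le\frac{4l}{4l+1}.$$
This again gives (5.2).

Start at $i=0$ and restart at each $j$ in turn. The bounds (5.2) telescope, and the final stretch from $x_i$ costs at most $2/b_i$. Hence $R(x_0,e)\le16/b_0\le16/m_q$. Finally, $R(q,x_0)\le1/m_q$. ∎

**THEOREM 5.2.** *Let $M$ be stochastic dpsd of dimension $n$ with $k$ endclasses. Let $r>0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Gamma_rM$. Then*
$$\lambda_k\ge1-2\alpha_r .$$
*If $k<n$, then the following statements hold as well.*

(i) *If $\beta_r\le1/2$, then $\lambda_{k+1}\le F_r(\beta_r)$, with $F_r$ as in (1.1).*

(ii) *If $r\in\mathbb N$ and $\gamma_r\le3/4$, then $0\le\lambda_n\le\lambda_{k+1}\le\Phi(\gamma_r)\le2\gamma_r$.*

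(iii) *If $r\ge1$, then $-2\max(\alpha_r,\gamma_r)\le\lambda_n\le\lambda_{k+1}\le3\gamma_r$.*

(iv) *If $r\ge1$, then $\lambda_{k+1}\le1-1/(17n^2)$.*

*Proof.* The vectors that vanish on $T$ and are constant on each endclass form a space of dimension $k$. For such a vector, pairs of twins contribute nothing to $\mathcal E(f)$. Using $(f_p-f_q)^2\le2f_p^2+2f_q^2$ for the other pairs gives $\mathcal E(f)\le2\alpha_r\|f\|_d^2$. This proves the bound on $\lambda_k$.

The vectors that sum to zero on each endclass form a space of codimension $k$. Twins have equal columns in $B$, so on this space $f^TBf$ is unchanged when $f$ is replaced by its restriction to $T$. Hence
$$\lambda_{k+1}\le\rho(T).$$

(i) Of two indices, at most one is a successor of the other. For $U\subseteq T$ the symmetry of $B$ therefore gives
$$B(U)\le2\sum_{q\in U}\ \sum_{p\text{ not a successor of }q}B_{pq}\le2\beta_r\,d(U).\tag{5.3}$$
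Apply Lemma 4.1.

(ii) and (iii) Replace each twin class $C$, with common vector $v_C$, by a single index with vector $|C|^{1/r}v_C$. Let $\overline W$ be the resulting weight matrix. Then $(\Gamma_r\overline W)_{CC'}$ is the mass that a member of $C'$ gives to $C$.

Let the rows of $Y$ be the indicator vectors of the classes, and let $X$ consist of one column of $\Gamma_rM$ from each class. Then $\Gamma_rM=XY$ and $\Gamma_r\overline W=YX$. The nonzero eigenvalues are thus preserved, and by the same argument so is $\rho(T)$.

Give each transient class as parent a class of successors that receives mass at least $1-\gamma_r$. There are no cycles by Lemma 2.2, so Lemma 4.4 applies to $\overline W$. For $r\in\mathbb N$ the eigenvalues are nonnegative because $B$ is positive semi-definite.

(iv) Let $f$ be supported on $T$. Since $d_q\le nm_q$, Lemma 5.1 gives $d_qf_q^2\le17n\,\mathcal E(f)$ for each $q\in T$. Summation yields $\|f\|_d^2\le17n^2\mathcal E(f)$, so $\rho(T)\le1-1/(17n^2)$. ∎

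*Remark.* Ties are allowed in Theorem 5.2. If no index is tied, then $\alpha_r$ and $\beta_r$ are at most $n\kappa^r$. Letting $r\to\infty$ through the integers then recovers the spectrum $\{0^{n-k},1^k\}$ of [5, Theorem 5.5]. The bound on $\lambda_k$ is attained by the symmetric stochastic positive definite matrices of dimension two. For each fixed $r$ in the respective ranges, Example II shows that the factor $2$ in (ii) is optimal, and Example III shows that the order $n^{-2}$ in (iv) is optimal.

**COROLLARY 5.3.** *Let $M$ be stochastic dpsd with a unique maximal entry in every column. For $r\in\mathbb N$,*
$$\max_i|\lambda_i(\Gamma_rM)-\lambda_i(\Gamma_\infty M)|\le\|\Gamma_rM-\Gamma_\infty M\|_1,$$
*and for no $r\in\mathbb N$ can the right side be multiplied by a constant less than $1$. For real $r\ge1$ the inequality holds with a factor $3/2$ on the right.*

*Proof.* No index is tied, so Proposition 2.3 gives the spectrum $\{0^{n-k},1^k\}$ for $\Gamma_\infty M$. The norm equals $2\varepsilon$, where $1-\varepsilon$ is the least column maximum of $\Gamma_rM$. Also $\alpha_r,\gamma_r\le\varepsilon$. Apply Theorem 5.2, noting that $\lambda_{k+1}\le2\gamma_r$ is trivial if $\gamma_r>3/4$. Optimality follows from Example II. ∎

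The theorem also identifies eigenvalues of $M$ that inflation presses towards $1$. This gives lower bounds of the kind sought in [5, section 4].

**COROLLARY 5.4.** *Let $M$ be stochastic dpsd of dimension $n$. Suppose that $\lambda_j(M)>1-1/(17n^2)$, or that $\beta_1\le1/2$ and $\lambda_j(M)>\Psi(\beta_1)$. Then $M$ has at least $j$ endclasses, and $\lambda_j(\Gamma_rM)\ge1-2\alpha_r\ge1-2n\kappa^r$ for all $r>0$.*

*Proof.* Statements (i) and (iv) of Theorem 5.2 at $r=1$ force $j\le k$. Then $\lambda_j(\Gamma_rM)\ge\lambda_k(\Gamma_rM)$. ∎

## 6. Extremal matrices

For $0<\beta<1/2$, let $\Lambda_r(\beta)$ be the supremum of $\lambda_2(\Gamma_rM)$ over all stochastic *dpsd* matrices with $k=1<n$ and $\beta_r\le\beta$. It will be shown that $\Lambda_r=F_r$. The extremal matrices behave like random walks with drift on a long sequence of layers.

**DEFINITION 6.1.** *An even, finitely supported, nonnegative sequence $(a_j)_{j\in\mathbb Z}$ is an* $r$-profile *if for every $N$ there is a weight matrix $V$ with constant diagonal whose indices are partitioned into nonempty layers $X_1,\dots,X_N$ such that*
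$$\sum_{p\in X_y}V_{pq}^{\,r}=a_{y-x}\qquad\text{for all }x,y\text{ and all }q\in X_x .$$

**LEMMA 6.2.** *For every $r$-profile $(a_j)$ and every $z>1$,*
$$\Lambda_r(\beta)\ge\frac{\sum_ja_j}{\max\big\{\sum_ja_jz^j,\ \beta^{-1}\sum_{j\le0}a_jz^j\big\}}.\tag{6.1}$$

*Proof.* Fix $N$, a corresponding $V$, and a number $Z$ larger than the denominator. Adding a small positive multiple of the identity to $V$ increases $a_0$ slightly and changes no other $a_j$. It may therefore be assumed that $V$ is the Gram matrix of linearly independent vectors $v_q$.

For a large integer $L$ define positive numbers $w_x,c_x$ by
$$w_x^{\,r}=z^xL^{x-N-1},\qquad c_x^{\,r}=z^xZ-\sum_{y=1}^Na_{y-x}z^y .$$
Replace each $v_q$ with $q\in X_x$ by $L^{N+1-x}$ copies of $w_xv_q$. Add one index $0$, whose vector satisfies $\langle v_0,v_q\rangle=c_x$ for all $q\in X_x$. Such a vector exists by linear independence, and an orthogonal component can make it arbitrarily long. Let $W$ be the Gram matrix of the new family, and put $M=\Gamma_1W$.

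A column of $W^{\circ r}$ in layer $x$ has sum $w_x^{\,r}z^xZ$. It gives mass $a_{y-x}z^{y-x}/Z$ to layer $y$ and its remaining mass to $0$.

As $L\to\infty$, one has $w_x\to0$, and $w_y/w_x\to\infty$ for $y>x$. For large $L$, the successors of an index in layer $x$ thus include $0$ and all indices in later layers to which it gives positive mass. It follows that $\{0\}$ is the only endclass and that
$$\beta_r\le Z^{-1}\sum_{j\le0}a_jz^j<\beta .$$

Fix such an $L$ and let $|v_0|\to\infty$. Column $0$ of $\Gamma_rM$ tends to the unit vector at $0$, and the other columns do not change. The limit is block triangular. Its spectrum contains $1$ and, in addition, the eigenvalues of the $N\times N$ matrix $(a_{y-x}z^{y-x}/Z)$ of masses between layers.

That matrix is diagonally similar to the symmetric matrix $(a_{y-x}/Z)$. The all-one vector shows that its largest eigenvalue is at least $Z^{-1}\sum_{|j|<N}(1-|j|/N)a_j$. By continuity of the spectrum this number is a lower bound for $\Lambda_r(\beta)$. Let $N\to\infty$, and let $Z$ decrease to the denominator. ∎

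The right side of (6.1) is continuous in $(a_j)$ and invariant under scaling. Hence (6.1) also holds for nonzero limits of scaled $r$-profiles with a common finite support.

**THEOREM 6.3.** *For every $r>0$ and every $\beta\in(0,1/2)$, $\Lambda_r(\beta)=F_r(\beta)$. Thus Theorem 5.2 (i) is best possible, already for $k=1$.*

*Proof.* The inequality $\Lambda_r\le F_r$ follows from Theorem 5.2 (i), since $F_r$ is nondecreasing on $(0,1/2]$.

*Integer $r$.* Fix $\ell,Q\in\mathbb N$ and put $b_j=\max(\ell-|j|,0)$. Let $\mathcal I$ be the set of intervals of $\ell$ consecutive integers that meet $\{1,\dots,N\}$. Two points $x,y\in\{1,\dots,N\}$ lie together in exactly $b_{y-x}$ of these intervals.

Take the layers $X_x=\{x\}\times\{1,\dots,Q\}^{\mathcal I}$. Let the entry of $V$ at $((y,\zeta),(x,\xi))$ be the number of intervals $I\in\mathcal I$ such that $x,y\in I$ and $\xi,\zeta$ agree outside the coordinate $I$. Each $I$ contributes a direct sum of all-one blocks and a zero block. So $V$ is a weight matrix with constant diagonal $\ell$.

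For fixed $x,\xi,y$, the entry equals $b_{y-x}$ if $\zeta=\xi$. It equals $1$ for exactly $(Q-1)b_{y-x}$ other values of $\zeta$, and it vanishes for the rest. Hence $a_j=b_j^{\,r}+(Q-1)b_j$ is an $r$-profile. Letting $Q\to\infty$ shows that (6.1) holds for $(b_j)$.

Choose $\eta>0$ with
$$\beta=\frac{e^{-\eta}-1+\eta}{2(\cosh\eta-1)}.\tag{6.2}$$
This is possible because the right side tends to $1/2$ as $\eta\to0$ and to $0$ as $\eta\to\infty$. Put $z=e^{\eta/\ell}$ and let $\ell\to\infty$. Then $\ell^{-2}\sum_jb_j=1$, and
$$\ell^{-2}\sum_jb_jz^j\to\int_{-1}^1(1-|t|)e^{\eta t}\,dt=\frac{2(\cosh\eta-1)}{\eta^2},\qquad \ell^{-2}\sum_{j\le0}b_jz^j\to\frac{e^{-\eta}-1+\eta}{\eta^2}.$$
By (6.2) the two terms in the denominator of (6.1) agree in the limit. Therefore
$$\Lambda_r(\beta)\ge\frac{\eta^2}{2(\cosh\eta-1)}=\beta\eta+\frac{\eta}{e^\eta-1}\ge\Psi(\beta).\tag{6.3}$$

*Noninteger $r$.* Put $m=\lceil r\rceil+1$, and let $U$ be the circulant of dimension $2m$ with
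$$U_{pq}=\cos^2\frac{\pi(p-q)}{2m}=\frac12\Big(1+\cos\frac{\pi(p-q)}m\Big).$$
It is a weight matrix. Let $s_0$ and $s_1$ be the sums of $U_{p0}^{\,r}$ over even and odd $p$, respectively. The first step is to show that $s_0<s_1$.

Write $|\cos(u/2)|^{2r}=\sum_jg_je^{\mathrm iju}$, where $g_0>0$ and $g_{-j}=g_j$. Integrating the derivative of $\cos^{2r+1}(u/2)\,e^{-\mathrm i(j+1/2)u}$ over $[-\pi,\pi]$ gives
$$(r+1+j)\,g_{j+1}=(r-j)\,g_j .$$
Thus $|g_j|=O(|j|^{-2r-1})$, and the series converges absolutely. The recursion also shows that $g_0,\dots,g_{m-1}$ are positive and that $g_m,g_{m+2},g_{m+4},\dots$ are negative. Consequently
$$s_0-s_1=\sum_{p=0}^{2m-1}(-1)^p\Big|\cos\frac{\pi p}{2m}\Big|^{2r}=2m\sum_{j\equiv m\ (\mathrm{mod}\ 2m)}g_j<0 .$$

This imbalance is now amplified by Kronecker powers. With the even indices listed first, $U$ has two equal diagonal blocks $U_0$ and an off-diagonal block $U_1$. For $t\in\mathbb N$ the matrix
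$$\begin{pmatrix}U_0^{\otimes t}&U_1^{\otimes t}\\(U_1^{\otimes t})^T&U_0^{\otimes t}\end{pmatrix}$$
is a principal submatrix of $U^{\otimes t}$, so it is positive semi-definite.

Take layers $X_0,\dots,X_{N+1}$ of size $m^t$. Place a copy of this matrix on each pair of consecutive layers, add the copies, and delete $X_0$ and $X_{N+1}$. The result is a weight matrix with constant diagonal $2$. All row and column sums of $U_i^{\circ r}$ equal $s_i$, so it realizes the $r$-profile with $a_0=2^rs_0^t$, $a_{\pm1}=s_1^t$, and no other nonzero terms.

Dividing by $s_1^t$ and letting $t\to\infty$ shows that (6.1) holds for $a_0=0$, $a_{\pm1}=1$. The choice $z=\sqrt{(1-\beta)/\beta}$ gives $\Lambda_r(\beta)\ge2\sqrt{\beta(1-\beta)}$. ∎

*Remark.* Equality holds throughout (6.3), so (6.2) and (6.3) parametrize the graph of $\Psi$. Letting $\eta\to\infty$ gives $\Psi(\beta)\sim\beta\ln(1/\beta)$ as $\beta\to0$.

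**COROLLARY 6.4.** (a) *For $0<h_0<1$, the supremum of $\lambda_2(M)$ over irreducible stochastic dpsd matrices of conductance at least $h_0$ is $\Psi((1-h_0)/2)$. The constant $3/4$ in Corollary 4.2 is optimal.*

(b) *For $0<\gamma<3/4$, the supremum of $\lambda_{k+1}(M)$ over stochastic dpsd matrices with $k<n$ and $\gamma_1\le\gamma$ is $\Phi(\gamma)$.*

*Proof.* The upper bounds are Corollary 4.2 and Theorem 5.2 (ii).

(a) Use the matrices above with $r=1$ and $\beta=(1-h_0)/2$. They are irreducible. For long $v_0$ the index $0$ carries more than half of $\sum_qd_q$, so (5.3) shows that the conductance is at least $h_0$. As $\eta\to0$ in (6.2), one has $h_0\sim\eta/3$ and $1-\Psi(\beta)\sim\eta^2/12\sim\frac34h_0^2$.

(b) In the proof of Lemma 6.2 take $r=1$, singleton layers, and the tridiagonal matrix $V$ with entries $1,2,1$. Require of $Z$ only that it exceed $(1+z)^2/z$. The copies in a layer are twins, and they give mass at least $z/Z$ to the next layer or, in the last layer, to $0$. So $\gamma_1\le1-z/Z$, while $\lambda_2$ can be made to exceed any number below $4/Z$.

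As $Z\downarrow(1+z)^2/z$, these two bounds tend to $\gamma'=1-z^2/(1+z)^2$ and $4z/(1+z)^2=\Phi(\gamma')$. As $z$ ranges over $(1,\infty)$, the value $\gamma'$ ranges over $(0,3/4)$. Let $\gamma'\uparrow\gamma$. ∎

## 7. Conclusions, further research, and related research

The acyclic graph of a stochastic *dpsd* matrix controls the spectrum of $\Gamma_rM$ for finite $r$, and not only in the limit. Once more than half of the mass of each transient column follows the graph, the $(k+1)$st eigenvalue obeys a bound that is independent of the dimension, and the best such bound is (1.1). These results concern a single inflation step, and they make no assertion about convergence of the *MCL* process. The following questions remain open.

(i) Can the constant $3$ in Theorem 5.2 (iii) be replaced by $2$ for all real $r\ge1$? Example II excludes anything smaller.

(ii) The function $\Phi$ is exact for $r=1$, and exact to first order as $\gamma\to0$ for every integer $r$. What is the exact function for integers $r\ge2$?

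(iii) What is the best constant in Theorem 5.2 (iv)? No attempt was made to optimize $17$.

For reversible chains, the inequality $1-\lambda_2\ge h^2/2$ is due to Lawler and Sokal [10] and to Sinclair and Jerrum [15]. For the form $\sqrt{1-h^2}$ and its refinements see [3, 13, 14]. If all diagonal entries are at least $1/2$, the classical inequality applied to $2M-I$ gives the constant $1$. The constant $3/4$ thus places the *dpsd* chains strictly between reversible chains and lazy reversible chains.

The lemma of Bilu and Linial [2] applies to signed matrices as well. It is proved by dyadic rounding and determines the bound up to a constant factor. The sign change in Lemma 4.4 (a) is the two-color case of the idea behind Hoffman's eigenvalue bound for the chromatic number [7]. The order $n^{-2}$ in Theorem 5.2 (iv) may be compared with the order $n^{-3}$ of the smallest spectral gap of the random walk on a connected graph [1].

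The loss of semi-definiteness under noninteger entrywise powers is due to FitzGerald and Horn [6], and Jain [9] determined the inertia of such powers for entrywise positive, positive semi-definite matrices of rank two. The second half of Theorem 6.3 amplifies this phenomenon until semi-definiteness of $W$ gives no gain over the classical bound. Finally, the theory of nearly uncoupled chains [12] is mainly concerned with the eigenvalues close to $1$, whereas the work here lies in bounding the remaining ones.
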